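\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,comma]{natbib}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem*{rem}{Remark}
\def\one{{\bf 1}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\Q{{\mathbb Q}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\cE{{\mathcal E}}
\def\cG{{\mathcal G}}
\DeclareMathOperator{\Fun}{Fun}
\DeclareMathOperator{\ini}{in}

\begin{document}

\title{An isoperimetric threshold for identifying interacting pairs in infinite Ising models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when the interacting pairs of an Ising model on a countable set can be identified exactly from independent samples of a fixed finite window. For generic parameters, at any temperature, the answer is governed by the minimum cut between the window and infinity. Our main result is a sharp threshold for networks of large modules placed on a one-ended transitive graph. If the observed fraction of the sites exceeds the isoperimetric constant of that graph, every observed pair is identifiable. If it is smaller, no pair is identifiable from any finite window. For a class of Cayley graphs of fixed degree, we show that an arbitrarily sparse random set of observed sites suffices if and only if the group is amenable.
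\end{abstract}

\section{Introduction}

In this article we study how much of an infinite Ising model has to be observed in order to decide which of the observed sites interact directly. The data are independent realizations of the model, seen through a finite window which does not grow with the sample. Our main result says that, in a large class of networks, there is a critical observed fraction, and that it equals an isoperimetric constant.

The identification problem on a countable set was posed by \citet{GOT}. It is motivated by neural recordings \citep{Schneidman}, where most partners of a recorded neuron are not recorded. Under the Dobrushin condition they bound the probability of misidentification by two terms. One decays exponentially with the sample size $n$. The other is proportional to $n$ and to the interaction which leaves the window. For a fixed window the bound therefore tends to zero only if all the neighbors of the site under study are observed. This leaves open whether the influence of infinitely many hidden sites can ever be told apart exactly from a direct interaction.

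We show that the answer depends on the large scale geometry of the network, and not on the strength of the couplings. Place a large module of sites at each vertex of a one-ended transitive graph $B$, and observe a fraction $\rho$ of each module. Let $\iota(B)$ be the infimum, over finite subsets of $B$, of the proportion of boundary vertices. If $\rho>\iota(B)$, the observed neighbors of each observed site are identified from a finite window, with an error probability which tends to zero. If $\rho<\iota(B)$, no procedure can decide a single pair from any finite window, even under the Dobrushin condition. This is Theorem \ref{teo:main}. Theorem \ref{teo:amen} is a counterpart without modules, which characterizes amenability.

The estimator can be described informally as follows. If $i$ and $j$ do not interact, the law of the window may satisfy a polynomial equation which is broken by a small coupling between $i$ and $j$. We search for such an equation in a list which grows slowly with $n$. If the empirical law nearly satisfies one, we declare that the pair does not interact.

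The main theorem rests on two results which need no symmetry of the graph. Theorem \ref{teo:in} says that a pair is identifiable if it lies inside a cut around the window, by a margin which is logarithmic in the enclosed volume. Nothing is assumed about the other hidden sites, whose parameters may well be unidentifiable. Theorem \ref{teo:out} says that a pair is unidentifiable if it lies on a minimum cut between the window and infinity, because the exterior can then imitate any weak interaction along that cut.

The estimator uses no metric and no knowledge of the hidden sites, and phase transitions are allowed. On the other hand, unlike \citet{GOT}, we require finite degrees and generic parameters, external fields included. Our results concern identifiability. We do not bound the sample size at which the error estimate takes effect, and the estimator is not meant to be practical.

We end with some comments on related work. Fully observed finite models can be learned efficiently \citep{Bresler,KM}. For infinite systems, \citet{CT} and \citet{LO} treat homogeneous fields, and \citet{LT} estimate conditional probabilities. Finite graphs with hidden sites have been recovered when these sites are well separated \citep{BMS}, and under large girth, correlation decay and a lower bound on the couplings \citep{AV}. For ferromagnets, \citet{BKMM} recover the Markov graph of the marginal. Generic identifiability and dimension have been studied for latent class and bipartite models \citep{AMR,CMS,MM,Gu}, and \citet{GP} solve the inverse problem for planar models observed on their boundary. To our knowledge, no earlier result gives a geometric threshold for exact identification in the presence of infinitely many hidden sites. Cuts are known to control ranks in Gaussian models \citep{STD}, and our two ingredients resemble the reconstruction of the region behind a minimal surface in random tensor networks \citep{Hayden}. The estimator adapts the test of \citet{Cover} for the rationality of a mean. Other borrowed ideas are credited where they are used.

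Section \ref{sec:results} contains the definitions and the statements. The proofs are in Section \ref{sec:proof}.

\section{Notation, definitions, and main results}\label{sec:results}

Let $G$ be a locally finite graph on a countable set $S$, and let $\cG(i)$ be the set of neighbors of $i$. For $\Lambda\subset S$, let $N[\Lambda]$ be $\Lambda$ together with its neighbors, and let $\partial\Lambda$ be the set of sites of $\Lambda$ having a neighbor outside $\Lambda$. The isoperimetric constant is
\[
\iota(G)=\inf\{|\partial\Lambda|/|\Lambda|:\ \Lambda\text{ finite and nonempty}\},
\]
and $G$ is amenable if $\iota(G)=0$. The graph is one-ended if the removal of any finite set leaves exactly one infinite component. Disjoint paths are always vertex-disjoint.

Let $\cE$ be the collection of all singletons and edges of $G$, and $\cE(\Lambda)$ the collection of those contained in $\Lambda$. For $x\in\{-1,1\}^S$, we write $x(F)$ for its restriction to $F$, and $\chi_f(x)=\prod_{v\in f}x(v)$ for any finite $f\subset S$.

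\begin{defin}
An Ising model on $G$ with real parameters $(\theta_f)_{f\in\cE}$ is a probability measure $\mu$ on $\{-1,1\}^S$ whose conditional law in each finite set $\Lambda$, given the other spins, is proportional to $\exp\sum_{f\cap\Lambda\ne\emptyset}\theta_f\chi_f(x)$.
\end{defin}

For a finite $\mathcal A\subset\cE$, let $\mu^{\mathcal A}$ be the probability proportional to $\exp(-\sum_{f\in\mathcal A}\theta_f\chi_f)\,\mu$. This is the model with the parameters in $\mathcal A$ switched off. We express genericity as follows.

\begin{defin}
A random Ising model $\mu$ on $G$ is diffuse if, for each finite $\mathcal A\subset\cE$, the conditional law of $(\theta_f)_{f\in\mathcal A}$ given $\mu^{\mathcal A}$ has a density.
\end{defin}

Independent parameters with densities give a diffuse model under the Dobrushin condition, and also for the plus state of a ferromagnet. Any Ising model becomes diffuse when it is tilted by $\exp\sum_f\eta_f\chi_f$, with $\eta_f$ independent and uniform on $[-r_f,r_f]$, where $r_f>0$ and $\sum_f r_f$ is as small as we wish. In a diffuse model, the interacting pairs are almost surely the edges of $G$.

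The model is drawn once. We then observe i.i.d. samples $X_1(F),\dots,X_n(F)$ from it, where $F$ is a finite window. Let $p=p_F$ be their common law and $\hat p_n$ their empirical law. Adding $\tau$ to the coupling of two distinct sites $i,j\in F$ turns $p$ into $p^\tau\propto e^{\tau\chi_{ij}}p$. For a polynomial $q$ in the $2^{|F|}$ entries of $p$, put
\[
D_{ij}q(p)=\frac{d}{d\tau}\,q(p^\tau)\Big|_{\tau=0}.
\]
This is again a polynomial in $p$.

\begin{defin}
A certificate for the pair $i,j$ at $p$ is a polynomial $q$ with rational coefficients such that $q(p)=0$ and $D_{ij}q(p)\ne0$.
\end{defin}

Fix a list $q_1,q_2,\dots$ which contains a nonzero multiple of every rational polynomial. By rescaling and inserting zeros, we arrange that $\deg q_k\le k$, and that $q_k$ and all the $D_{ij}q_k$ are $1$-Lipschitz on the simplex for the supremum norm.

\begin{defin}
Let $h=\lfloor n^{1/20}\rfloor$. The estimator $\hat V_n(i)$ is the set of $j\in F\setminus\{i\}$ for which no $k\le h$ satisfies
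\[
|q_k(\hat p_n)|\le h^{-5}\qquad\text{and}\qquad |D_{ij}q_k(\hat p_n)|\ge 2/h .
\]
\end{defin}

Put $\beta_n=2^{|F|+1}e^{-2\sqrt n}$. Error probabilities always refer to the sample, with the model held fixed.

\begin{prop}\label{prop:est}
If the pair $i,j$ has a certificate at $p$, then $\P(j\in\hat V_n(i))\le\beta_n$ for all large $n$. If the model is diffuse and $ij$ is an edge, then almost surely $\P(j\notin\hat V_n(i))\le\beta_n$ for all large $n$.
\end{prop}

Given a pair $i,j$, let $G^+$ and $G^-$ be the graph $G$ with and without the edge $ij$.

\begin{defin}
The pair $i,j\in F$ is identifiable from $F$ if, for every diffuse model on $G^-$ or on $G^+$, almost surely $\hat V_n(i)$ misclassifies $j$ with probability at most $\beta_n$ for all large $n$.

It is unidentifiable from $F$ if, for every diffuse model on $G^-$, the total variation distance between the distributions of the random vectors $p$ and $p^\tau$ tends to zero as $\tau\to0$.
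\end{defin}

The second property rules out every procedure, even one which knows $p$ exactly and knows the rest of the graph. Indeed, suppose that a procedure converges to the answer ``no interaction'' for almost every realization of a diffuse model on $G^-$. Add an independent coupling $\tau$, uniform on a short interval around zero. We get a diffuse model on $G^+$ for which, with probability close to one, the procedure converges to the wrong answer.

We now describe the networks of the main theorem. Let $O\subset S$ be the set of sites which can be observed.

\begin{defin}
We call $(G,O)$ an $(m,\rho,\epsilon)$-network over a graph $B$ if $S$ is partitioned into modules $M_b$, $b\in B$, of $m$ sites each, and the following conditions hold, where $U_b=M_b\setminus O$.
\begin{enumerate}
\item The number $|M_b\cap O|$ is within $\epsilon m$ of $\rho m$.
\item Edges join only equal or adjacent modules.
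\item If $b,b'$ are equal or adjacent, and $(P,P')$ is $(M_b,U_{b'})$ or $(U_b,M_{b'})$, then
\begin{equation}\label{eq:exp}
|N[Y]\cap P'|\ge\min\{5|Y|\log_2m,\ |P'|-\epsilon m\}\qquad\text{for all }Y\subset P.
\end{equation}
\end{enumerate}
\end{defin}

Condition (\ref{eq:exp}) puts no restriction on the edges between observed sites. It holds if all the other edges allowed by item 2 are present. It can also be met by sparse expanders.

Here is our main result.

\begin{theo}\label{teo:main}
Let $B$ be a locally finite, one-ended, vertex-transitive graph, and let $\rho\in(0,1)$. There are $\epsilon>0$, $m_0$ and $c_0$ such that every $(m,\rho,\epsilon)$-network over $B$ with $m\ge m_0$ has the following properties.
\begin{enumerate}
\item[(a)] If $\rho>\iota(B)$, each $i\in O$ belongs to a set $F_i\subset O$ of at most $c_0m$ sites such that, for every finite $F\supset F_i$, all the pairs $i,j\in F$ are identifiable from $F$. In particular, for every diffuse model, almost surely
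\[
\P\big(\hat V_n(i)\ne\cG(i)\cap F\big)\le|F|\,2^{|F|+1}e^{-2\sqrt n}\qquad\text{for all large }n.
\]
\item[(b)] If $\rho<\iota(B)$, then for every finite $F\subset O$ all the pairs in $F$ are unidentifiable from $F$.
\end{enumerate}
\end{theo}

The critical fraction is zero for $B=\Z^d$, $d\ge2$. For the triangulation of the hyperbolic plane of degree seven it is $(\sqrt5-1)/2$, by the isoperimetric computation of \citet{HP}.

The first ingredient of the proof is a sufficient condition, valid on any locally finite graph.

\begin{defin}\label{def:encl}
A site $v\notin F$ is enclosed by $F$ if there is a finite set $\Lambda\ni v$ such that
\[
|\partial\Lambda'|>|\partial\Lambda|+4\log_2|\Lambda|\qquad\text{whenever}\qquad F\cap\Lambda\subset\Lambda'\subset\Lambda\setminus\{v\}.
\]
\end{defin}

\begin{theo}\label{teo:in}
Let $F$ be finite and $i\in F$. If every neighbor of $i$ outside $F$ is enclosed by $F$, then all the pairs $i,j\in F$ are identifiable from $F$.
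\end{theo}

The second ingredient goes in the opposite direction.

\begin{defin}
A hull of $F$ is a finite set $\Lambda\supset F$ for which $|\partial\Lambda|$ is as small as possible.
\end{defin}

\begin{theo}\label{teo:out}
Let $G$ be one-ended. If $i,j\in F$ both lie on the boundary of a hull of $F$, then the pair $i,j$ is unidentifiable from $F$.
\end{theo}

In Theorem \ref{teo:main} the modules have to be large, depending on $\rho$. In our last result the graph is fixed.

\begin{theo}\label{teo:amen}
Let $G$ be a one-ended Cayley graph in which two of the generators generate a copy of $\Z^2$. Let each site belong to $O$ independently with probability $\rho\in(0,1)$.
\begin{enumerate}
\item[(a)] If $G$ is amenable, then for every $\rho$, almost surely each pair in $O$ is identifiable from some finite $F\subset O$.
\item[(b)] Suppose that $G$ is not amenable. Given that $i,j\in O$, the probability that this pair is unidentifiable from every finite $F\subset O$ containing it tends to one as $\rho\to0$.
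\end{enumerate}
\end{theo}

The hypothesis holds for the product of any Cayley graph with $\Z^2$. Theorem \ref{teo:amen} thus characterizes amenability among all finitely generated groups.

\begin{rem}
Some local hypothesis is needed in Theorem \ref{teo:amen}(a). On the hexagonal lattice, a hidden site with three observed neighbors can imitate a coupling between two of them. The logarithm in Definition \ref{def:encl} is needed as well: the marginals of a complete bipartite model with $k$ observed and $2^k$ hidden sites fill an open set \citep{MM}. We do not determine the critical density of a fixed nonamenable graph.
\end{rem}

\section{Proof of the results}\label{sec:proof}

We first fix some conventions. Unless stated otherwise, $\mu$ is a diffuse model on $G^-$ and $\cE$ refers to $G^-$, while boundaries are taken in $G$. For finite $\Lambda$ we have
\begin{equation}\label{eq:rep}
\mu(x(\Lambda))=\psi(x(\partial\Lambda))\prod_{f\in\cE(\Lambda)}(1+t_f\chi_f(x)),\qquad t_f=\tanh\theta_f .
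\end{equation}
The positive function $\psi$ is determined up to a constant factor by $\mu^{\cE(\Lambda)}$. The same is true if finitely many spins outside $\Lambda$ are prescribed too.

Let $\Fun(C)$ be the space of functions of $x(C)$. For a finite set $V$, let $L:\Fun(V)\to\Fun(F\cap V)$ be the sum over the spins in $V\setminus F$. We use two consequences of Menger's theorem.
\begin{enumerate}
\item[(M1)] The maximal number of disjoint paths in $V$ from $\partial V$ to $F$ is at least $\min\{|\partial\Lambda'|:F\cap V\subset\Lambda'\subset V\}$.
\item[(M2)] Suppose that at most $r$ disjoint paths in $V$ join $C$ to $F$. If $W$ is a product of weights on the sites and edges of $V$, then $\dim L(W\Fun(C))\le2^r$.
\end{enumerate}
For (M1), take a set $Y\subset V$ meeting all these paths, and add to it the sites which can be reached from $F$ in $V\setminus Y$. The resulting set $\Lambda'$ has $\partial\Lambda'\subset Y$. For (M2), take a separating set $Y$ with $|Y|\le r$. The matrix of $\phi\mapsto L(W\phi)$ is a sum, over the values of $x(Y)$, of matrices of rank at most one.

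\section*{Proof of Proposition \ref{prop:est}}

By Hoeffding's inequality, $\|\hat p_n-p\|_\infty\le h^{-5}$ with probability at least $1-\beta_n$. We work on this event. If there is a certificate, some $q_k$ is a multiple of it. For large $h$, this $q_k$ satisfies both inequalities in the definition of the estimator. This proves the first claim.

Now let $ij$ be an edge, and condition on the model with this edge switched off. If $p_0$ is its marginal on $F$, then $p=p_0^\tau$, where $\tau=\theta_{ij}$ has a density. Put $g_k(\tau)=q_k(p_0^\tau)$. If $j\notin\hat V_n(i)$, then
\begin{equation}\label{eq:bad}
|g_k(\tau)|\le2h^{-5}\quad\text{and}\quad|g_k'(\tau)|\ge1/h\qquad\text{for some }k\le h.
\end{equation}
The vector $p_0^\tau$ is an affine function of the number $p_0^\tau(\chi_{ij}=1)$, which increases with $\tau$. Hence $\R$ splits into at most $k$ intervals on which $g_k$ is monotone. On each of them, the two inequalities in (\ref{eq:bad}) hold on a set of measure at most $4h^{-4}$. So (\ref{eq:bad}) holds on a set of measure at most $4h^{-2}$. By the Borel--Cantelli lemma, almost every $\tau$ satisfies it for only finitely many $h$. \qed

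\section*{Proof of Theorem \ref{teo:main}}

We assume Theorems \ref{teo:in} and \ref{teo:out}, which are proved below. Write $M(A)=\bigcup_{b\in A}M_b$. Once $\epsilon$ is chosen, we take $m$ so large that $5\epsilon\log_2m\ge1$. The right hand side of (\ref{eq:exp}) then equals $|P'|-\epsilon m$ whenever $|Y|\ge\epsilon m$.

(a) Some finite subset of $B$ has a proportion of boundary vertices smaller than $\rho$. Its interior $A$ satisfies
\[
\varphi:=|A|-(1-\rho)|N[A]|>0 .
\]
Replace $A$ by a set which is minimal under inclusion with this property. Put $a=|N[A]|$, $\epsilon=\min\{\varphi,1\}/(4a)$ and $\Lambda=M(N[A])$. We show that every $v\in\Lambda\setminus F$ is enclosed by $F$, provided that $F\supset O\cap\Lambda$.

A set $\Lambda'$ as in Definition \ref{def:encl} has the form $\Lambda\setminus Y$, with $Y\subset\Lambda\setminus O$ nonempty. The sites of $N[Y]\cap M(A)$ belong to $\Lambda\setminus\partial\Lambda$ and not to $\Lambda'\setminus\partial\Lambda'$. Therefore
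\begin{equation}\label{eq:surplus}
|\partial\Lambda'|-|\partial\Lambda|\ge|N[Y]\cap M(A)|-|Y| .
\end{equation}
Let $Q=\{b:|Y\cap M_b|\ge\epsilon m\}$.

Suppose that $Q\ne\emptyset$. Then $A'=A\setminus N[Q]$ is a proper subset of $A$, and $N[A']\subset N[A]\setminus Q$. Minimality gives $|A'|\le(1-\rho)(a-|Q|)$, that is,
\[
|A\cap N[Q]|\ge\varphi+(1-\rho)|Q| .
\]
By (\ref{eq:exp}), $N[Y]$ misses at most $\epsilon m$ sites of each module in $A\cap N[Q]$. Also $|Y|\le(1-\rho)m|Q|+\epsilon ma$. So (\ref{eq:surplus}) is at least $(\varphi-2\epsilon a)m\ge\varphi m/2$.

Suppose that $Q=\emptyset$, and let $y=\max_b|Y\cap M_b|$. Then $1\le y<\epsilon m$ and $|Y|\le ay$. The maximizing module is equal or adjacent to a module in $A$. So (\ref{eq:surplus}) is at least
\[
\min\{5y\log_2m,\ (1-\epsilon)m\}-ay\ \ge\ \min\{5\log_2m-a,\ m/2\}.
\]

For large $m$ both bounds exceed $4\log_2(am)=4\log_2|\Lambda|$, as required. Now let $i\in O\cap M_b$. For each $b'\in N[b]$, use transitivity to choose a copy of $A$ which contains $b'$. Let $F_i$ be the union of the corresponding sets $O\cap\Lambda$. Theorem \ref{teo:in} applies to every finite $F\supset F_i$.

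(b) Write $\iota=\iota(B)$ and take $\epsilon=(\iota-\rho)/4$. By (\ref{eq:exp}), each connected component of $M_b$ contains more than half of $U_b$. So modules are connected. Adjacent modules are joined by an edge, and hence $G$ is one-ended.

We claim that $|N[I]\setminus O|\ge|I|$ for every finite $I\subset S$. Let $A=\{b:|I\cap M_b|\ge\epsilon m\}$. As $\partial N[A]$ is disjoint from $A$, we have $|A|\le(1-\iota)|N[A]|$. Thus $I$ has at most $(1-\iota+\epsilon)m|N[A]|$ sites in $M(N[A])$. By (\ref{eq:exp}), $N[I]\setminus O$ has at least $(1-\rho-2\epsilon)m|N[A]|$ sites there, which is no fewer. In any other module $|I\cap M_b|<\epsilon m$, and (\ref{eq:exp}) with $b'=b$ gives $|N[I]\cap U_b|\ge|I\cap M_b|$. This proves the claim.

Taking $I=\Lambda\setminus\partial\Lambda$, we obtain $|O\cap\Lambda|\le|\partial\Lambda|$ for every finite $\Lambda$. It follows that every finite $F\subset O$ is its own hull, and that $\partial F=F$. Theorem \ref{teo:out} concludes the proof. \qed

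\section*{Proof of Theorem \ref{teo:in}}

By Proposition \ref{prop:est}, it suffices to show that a diffuse model on $G^-$ almost surely has a certificate. Recall that a derivation of $\R$ is an additive map $\delta:\R\to\R$ with $\delta(st)=s\,\delta t+t\,\delta s$. We apply it to vectors entry by entry.

\begin{lem}\label{lem:der}
If the pair $i,j$ has no certificate at $p_F$, then there are a derivation $\delta$ of $\R$ and a constant $c$ such that
\begin{equation}\label{eq:der}
\delta p_F=(\chi_{ij}-c)\,p_F .
\end{equation}
\end{lem}

\begin{proof}
By hypothesis, the rule $\delta(q(p))=D_{ij}q(p)$ is well defined on the ring $\Q[p]$. It obeys the product rule. In characteristic zero, it extends to the field $\Q(p)$ and then to $\R$ \citep[Chapter VIII, \S5]{Lang}. Taking $q$ to be a coordinate gives (\ref{eq:der}), where $c$ is the mean of $\chi_{ij}$.
\end{proof}

The main step shows that an enclosed site can be treated as if it were observed.

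\begin{lem}\label{lem:reveal}
Let $i,j\in F$, and let $v$ be enclosed by $F$. Almost surely, any $\delta$ and $c$ which satisfy (\ref{eq:der}) for $F$ also satisfy it for $F\cup\{v\}$.
\end{lem}

The proof separates the tangent directions which come from the two values of $x(v)$, by means of a degeneration. This is in the spirit of Terracini's lemma and of \citet{Draisma}. Here we cannot compute the limit of the tangent space, so we use only its dimension and its symmetries.

\begin{proof}
Let $\Lambda$ be as in Definition \ref{def:encl}. Put $V=\Lambda\setminus\{v\}$, $C=\partial\Lambda\setminus\{v\}$ and $N=\cG(v)\cap V$. Then $\partial V=C\cup N$.

\emph{Step 1: paths.} The subsets of $V$ which can be joined to $F$ by disjoint paths in $V$ are the independent sets of a matroid \citep{Perfect}. Let $C_0$ be a basis of $C$ and $r=|C_0|$. By (M1), the rank of $\partial V$ exceeds $r+4\log_2|\Lambda|$. So there are $u_1,\dots,u_k\in N\setminus C$, with $2^k>|\Lambda|^4$, such that $C_0\cup\{u_1,\dots,u_k\}$ is independent.

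Fix $r+k$ corresponding paths, each stopped at its first site in $F$. None of them uses the edge $ij$. Let $\pi_l$ be the path from $u_l$, and let $a_l\in F$ be its end. The paths $\pi_l$ avoid $C$, because $C$ has rank $r$.

\emph{Step 2: reduction to linear algebra.} Fix the spins in $F\setminus\Lambda$. For $t=(t_f)_{f\in\cE(V)}$ let $W_t=\prod_f(1+t_f\chi_f)$. By (\ref{eq:rep}), the part of $p_{F\cup\{v\}}$ with $x(v)=s$ is
\[
p_s=L(\psi_sW_{t^s}),\qquad s=\pm1 .
\]
Here $t^s_u=\tanh(\theta_u+s\theta_{uv})$ for $u\in N$, and $t^s_f=\tanh\theta_f$ for all other $f$. Condition on $\mu^{\cE(\Lambda)}$. This fixes each $\psi_s\in\Fun(C)$ up to a factor. The pair $(t^+,t^-)$ then has a density on the linear space $\mathcal P$ of pairs which differ only at the sites of $N$.

Let $\mathcal M$ be the span of $\Fun(C)$ and of the functions $\psi_\pm\chi_f$, where $f$ runs over all subsets of $V$ of size one or two. Put $T(t)=L(W_t\mathcal M)$. By (M2),
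\begin{equation}\label{eq:dim}
\dim T(t)\le2^r+|\Lambda|(|\Lambda|-1).
\end{equation}
The product rule shows that $w_s=\delta p_s-(\chi_{ij}-c)p_s$ belongs to $T(t^s)$, because $\chi_f/(1+t_f\chi_f)$ is a linear combination of $1$ and $\chi_f$. Equation (\ref{eq:der}) says that $w_++w_-=0$, and we want $w_+=w_-=0$. So it suffices to prove that $T(t^+)\cap T(t^-)=\{0\}$ almost everywhere on $\mathcal P$.

Let $d$ be the largest dimension of $T(t)$. The intersection is trivial if $\dim(T(t^+)+T(t^-))=2d$, and this is the nonvanishing of a minor which is a polynomial on $\mathcal P$. It is therefore enough to find one such pair, with coordinates in any field containing $\R$.

\emph{Step 3: initial spaces.} Take indeterminates $z=(z_f)_{f\in\cE(V)}$. Put $t_f=(1-z_f)/(1+z_f)$ on the edges of the $r+k$ paths, and $t_f=z_f$ for all other $f$. These coordinates are algebraically independent, so $T=T(t)$ has dimension $d$ over $\R(z)$. Up to a scalar, $W_t$ equals
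\[
\widetilde W=\prod_{\text{path edges }f}\big(\one\{\chi_f=1\}+z_f\one\{\chi_f=-1\}\big)\prod_{\text{other }f}(1+z_f\chi_f).
\]
The initial vector of a nonzero vector with entries in $\R[z]$ is the coefficient of the lexicographically smallest monomial which appears in it. Let $\ini T$ be the real span of the initial vectors of such elements of $T$. Vectors with independent initial vectors are independent, as the lowest term of a minor shows. Hence $\dim\ini T\le d$. Moreover, changing the signs of some of the $z_f$ does not change the initial space.

Flipping all the spins of $\pi_l$ preserves $\mathcal M$, since $\pi_l$ avoids $C$. On $\widetilde W$ it only changes the signs of some $z_f$, and on $F$ it flips only $a_l$. Thus $\ini T$ is invariant under the flip of each $a_l$. It splits into parts labeled by the sets $\sigma\subset\{1,\dots,k\}$, where the functions with label $\sigma$ are odd in $x(a_l)$ for $l\in\sigma$ and even for $l\notin\sigma$. Let $\Sigma$ be the set of labels of nonzero parts.

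For $\phi\in\Fun(C_0)$, the value of $L(\widetilde W\phi)$ at $z=0$ is a positive multiple of $\phi$ read at the ends of the paths from $C_0$. So the part with label $\emptyset$ has dimension at least $2^r$. By (\ref{eq:dim}), $|\Sigma|\le|\Lambda|^2$.

\emph{Step 4: shifting the labels.} As $2^k>|\Sigma|^2$, some $\sigma$ is not the symmetric difference of two members of $\Sigma$. Obtain $t'$ from $t$ by replacing $t_{u_l}$ with $1/t_{u_l}$ for $l\in\sigma$. Then $(t,t')\in\mathcal P$, and $W_{t'}$ is proportional to $\widetilde W\prod_{l\in\sigma}x(u_l)$. Now
\[
x(u_l)=x(a_l)\prod_{\text{edges }f\text{ of }\pi_l}\chi_f ,
\]
and multiplying $\widetilde W$ by $\chi_f$, for a path edge $f$, changes $z_f$ into $-z_f$. Hence $T(t')$ is obtained from $T$ by changing some signs in $z$ and multiplying by $\prod_{l\in\sigma}x(a_l)$. It has dimension $d$, and the labels of its initial space are the sets $\sigma\triangle\sigma'$ with $\sigma'\in\Sigma$. None of these is in $\Sigma$. A nonzero vector in $T\cap T(t')$ would give a nonzero vector in both initial spaces. So $T\cap T(t')=\{0\}$.
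\end{proof}

We can now prove the theorem. Suppose that there is no certificate, and take $\delta$ from Lemma \ref{lem:der}. A site enclosed by $F$ is enclosed by any larger window which does not contain it. Applying Lemma \ref{lem:reveal} to the neighbors of $i$ one at a time, we obtain (\ref{eq:der}) for $F'=F\cup\cG(i)$. Let $R(y)$ be the ratio of the values of $p_{F'}$ at $x(i)=1$ and at $x(i)=-1$, when the other spins are $y$. Equation (\ref{eq:der}) gives $\delta R(y)/R(y)=2y(j)$. But $R(y)$ does not depend on $y(j)$, since all the neighbors of $i$ are in $F'$ and $ij$ is not an edge of $G^-$. This is a contradiction. \qed

\section*{Proof of Theorem \ref{teo:out}}

The next lemma says that the exterior of a hull produces a generic boundary weight. Its proof uses the commutator argument for the universality of quantum gates \citep{Lloyd}. See \citet{DC} for a related universality of spin models.

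\begin{lem}\label{lem:univ}
Let $G$ be one-ended, and let $\Lambda$ be a hull of $F\ni i,j$. In (\ref{eq:rep}), the vector $(t_f)_{f\in\cE(\Lambda)}$ and the function $\log\psi$, taken modulo constants, have a joint density.
\end{lem}

\begin{proof}
Let $C=\partial\Lambda$ and $k=|C|$. We may assume that $k\ge1$. Apply (M1) to finite sets increasing to $S$ and pass to a limit. We obtain $k$ disjoint infinite paths starting in $F$. The last site of each one in $\Lambda$ belongs to $C$. So there are disjoint rays which start at the sites $c\in C$ and then stay outside $\Lambda$.

Call $c,c'$ linked if, outside every finite set, their rays are joined by a path whose interior avoids all the rays. This defines a connected graph on $C$. Indeed, split the rays into two classes. Outside any finite set their tails lie in one component, so such a path joins the two classes. Some pair of rays occurs for arbitrarily large finite sets.

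On $\Fun(C)$, let $\mathsf X_c$ be the flip of $x(c)$ and $\mathsf Z_c$ the multiplication by $x(c)$. A gate is an operator $I+sA$, where $A$ is $\mathsf X_c$, $\mathsf Z_c$, or $\mathsf Z_c\mathsf Z_{c'}$ with $c,c'$ linked. A round is a product of one gate of each type, in a fixed order.

Let $Y_\ell\subset\mathbb C^{2^k}$ be the Zariski closure of the multiples of the vectors obtained by applying $\ell$ rounds to the constant function $1$. These varieties are irreducible and increasing, so $Y_\ell=Y_{\ell+1}$ for some $\ell$. This variety is invariant under all gates. Hence the vector fields $y\mapsto Ay$ preserve its ideal, and so do their iterated commutators.

These commutators span all traceless matrices. To see this, consider tensor products of Pauli matrices. Commutators with $\mathsf X_c$ and $\mathsf Z_c$ turn a nontrivial factor at $c$ into any other one. If the factor at $c$ is $\mathsf X$, the commutator with $\mathsf Z_c\mathsf Z_{c'}$ creates or removes a factor $\mathsf Z$ at $c'$. By connectedness we can enlarge the support to $C$. We can then reduce it to any nonempty set, by removing first the sites farthest from that set. It follows that the tangent space of $Y_\ell$ at a smooth nonzero point is the whole space. So $Y_\ell=\mathbb C^{2^k}$.

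We now realize these $\ell$ rounds outside $\Lambda$, placing each gate farther along the rays than the previous ones. An edge with $t=1$ forces its two spins to agree, and we use such edges along the rays between the gates. A site of the ray of $c$ with $t=s$ gives $I+s\mathsf Z_c$. An edge of that ray with $t=(1-s)/(1+s)$ gives a multiple of $I+s\mathsf X_c$. A path joining two rays, with $t=s$ on one edge and $t=1$ on the others, gives a multiple of $I+s\mathsf Z_c\mathsf Z_{c'}$.

Choose a finite set $V$ such that $V\setminus\partial V$ contains $\Lambda$ and all the sites used. Condition on $\mu^{\cE(V)}$, which fixes the boundary weight $\psi_V$ of $V$ up to a factor. We have
\[
\psi(x(C))=\sum_{x(V\setminus\Lambda)}\psi_V(x(\partial V))\prod_{f\in\cE(V)\setminus\cE(\Lambda)}(1+t_f\chi_f(x)).
\]
If the unused $t_f$ are set to zero, this is a multiple of the product of the gates applied to $1$. So the rational map from $(t_f)_{f\in\cE(V)\setminus\cE(\Lambda)}$ to $\psi$ modulo scalars has a Zariski dense image. It is therefore a submersion almost everywhere. Since $(t_f)_{f\in\cE(V)}$ has a density, the lemma follows.
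\end{proof}

If $i,j\in\partial\Lambda$, the passage from $p$ to $p^\tau$ amounts to translating $\log\psi$ by $\tau\chi_{ij}$. Translations are continuous in $L^1$, so Lemma \ref{lem:univ} proves Theorem \ref{teo:out}. \qed

\section*{Proof of Theorem \ref{teo:amen}}

Let $a,b$ be the generators which generate $\Z^2$. Let $\Delta$ be the degree of $G$, and let $B(v,\ell)$ be the ball of radius $\ell$ around $v$.

We begin with (b). Let $\Lambda$ be a hull of a finite $F\subset O$ containing $i,j$, and suppose that $i\notin\partial\Lambda$. Let $\Lambda_0$ be the component of $\Lambda$ which contains $i$. Replacing it by $F\cap\Lambda_0$ cannot decrease the boundary, so $|O\cap\Lambda_0|\ge|\partial\Lambda_0|$. The four half-lines from $i$ in the directions $a^{\pm1},b^{\pm1}$ show that $|\partial\Lambda_0|\ge4$. Hence $\Lambda_0$ contains at least $\iota(G)|\Lambda_0|/2$ sites of $O$ other than $i,j$. There are at most $(e\Delta)^s$ connected sets of size $s$ containing $i$. So the probability that such a set $\Lambda_0$ exists is at most
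\[
\sum_{s\ge1}(2e\Delta)^s\rho^{\,\iota(G)s/2},
\]
which tends to zero with $\rho$. The same holds for $j$, and Theorem \ref{teo:out} gives (b).

For (a), let $\Lambda$ run through finite sets with $|\partial\Lambda|=o(|\Lambda|)$. We show that the window $O\cap\Lambda$ leaves only $o(|\Lambda|)$ directions in parameter space undetermined, and that a slightly denser window removes their effect on almost all sites. We use a linear form of the pinning lemma \citep{Montanari,Ayre}.

\begin{lem}\label{lem:pin}
Let $\pi_v$, $v\in I$, be finitely many linear maps on a vector space $K$. Let $Y$ contain each $v\in I$ independently with probability $\alpha$. Call $v$ free if some element of $K$ is killed by $\pi_u$ for all $u\in Y\setminus\{v\}$, but not by $\pi_v$. The expected number of free indices is at most $\dim K/\alpha$.
\end{lem}

\begin{proof}
Elements which witness the free indices in $Y$ are linearly independent. The event that $v$ is free is independent of the event $v\in Y$.
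\end{proof}

For $u:S\to\mathbb F_2$, put
\[
\Gamma u(v)=u(v)+u(va)+u(va^{-1})+u(vb)+u(vb^{-1}),
\]
and let $|u|$ be the size of the support of $u$.

\begin{lem}\label{lem:parity}
Let $G$ be amenable and $\rho>0$. Almost surely, the only $u$ which vanishes on $O$ and satisfies $|\Gamma u|\le4$ is $u=0$.
\end{lem}

\begin{proof}
We first check the folklore fact that $|\Gamma u|\ge5$ if $u\ne0$ has finite support. On a coset of $\Z^2$ where $u\ne0$, the operator $\Gamma$ is the multiplication of Laurent polynomials by $\gamma=1+a+a^{-1}+b+b^{-1}$. The Newton polygon of $\gamma u$ has a side facing each of the four diagonal directions. If $\gamma u$ had at most four terms, this polygon would be a rectangle, and $\gamma u$ would be a monomial times $(1+(ab)^k)(1+(a/b)^l)$. By unique factorization over $\overline{\mathbb F}_2$, $\gamma$ would be a monomial times a product of factors $ab-\zeta$ and $a-\zeta b$. The total degrees of its terms would then have the same parity, which is false.

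Let $K$ be the space of restrictions to $\Lambda$ of the solutions of $\Gamma u=0$. If a solution vanishes on $N[\partial\Lambda]\cap\Lambda$, then $u\one_\Lambda$ is a solution with finite support, hence zero. So $\dim K=o(|\Lambda|)$. By Lemma \ref{lem:pin} and invariance, the probability that some solution vanishes on $O$ but not at a given site is zero.

Finally, write $O$ as the union of two independent Bernoulli sets. Almost surely, for each of the countably many possible values of $\Gamma u$, at most one $u$ vanishes on the first set. If this $u$ is nonzero, its support is infinite, and so it almost surely meets the second set.
\end{proof}

Now let $\nu$ be the Ising model on $G$ with i.i.d. parameters, uniform on an interval so short that the Dobrushin condition holds. It is diffuse and its law is invariant. We take it independent of $O$. Fix $R\ge1$, and let $\mathcal Q$ be the collection of subsets of $\Lambda$ of size one or two and diameter at most $R$. Let $K(O)$ be the space of vectors $(c_f)_{f\in\mathcal Q}$ such that, for some function $\phi$,
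\begin{equation}\label{eq:K}
\E_\nu\Big[\sum_{f\in\mathcal Q}c_f\chi_f(X)+\phi(X(\partial\Lambda))\ \Big|\ X(O\cap\Lambda)\Big]=0 .
\end{equation}
This space decreases as $O$ increases.

\begin{lem}\label{lem:dim}
For every $\rho>0$ we have $\E\dim K(O)=o(|\Lambda|)$.
\end{lem}

\begin{proof}
Put $F=O\cap\Lambda$. Choose a largest family of disjoint paths in $\Lambda$ from $\partial\Lambda$ to $F$, of least total length. Let $r\le|\partial\Lambda|$ be their number and $\Pi$ their union. Each path meets $F$ only at its end, and $F\cap\partial\Lambda\subset\Pi$.

Suppose that $v\in\Pi$, and that $B(v,\ell)$ is contained in $\Lambda$ and has a site $v_0\in O$. Let $v_1$ be the first site of $\Pi$ on a geodesic from $v_0$ to $v$. The path through $v_1$ could be diverted to $v_0$, so by minimality it ends within $\ell$ steps of $v_1$. Thus $v$ is within distance $2\ell$ of one of the $r$ ends. It follows that $\E|\Pi|\le(1-\rho)^\ell|\Lambda|+o(|\Lambda|)$ for each $\ell$. So $\E|\Pi|=o(|\Lambda|)$.

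Put $V=\Lambda\setminus(\Pi\cup\partial\Lambda)$. Call $v$ quiet if $u(v)=\Gamma u(v)=0$ for every $u$ which vanishes on $O$ and for which $\Gamma u$ has at most four nonzero values in $B(v,\ell)$. By Lemma \ref{lem:parity} and compactness, the probability of this tends to one as $\ell\to\infty$. Call $v$ good if it is quiet and $B(v,\ell)\subset V$. The expected proportion of sites of $\Lambda$ which are not good is arbitrarily small, if we take first $\ell$ and then $\Lambda$ large. Let $\mathcal Q_0$ consist of the members of $\mathcal Q$ whose sites are all good. It suffices to prove that $\dim K(O)\le|\mathcal Q|-|\mathcal Q_0|$ almost surely.

Write the marginal of $\nu$ on $\Lambda$ as $\psi W$, where $W=\exp\sum_f\theta_f\chi_f$ and $f$ runs over the sites and edges of $G$ in $\Lambda$. Put
\[
T_0=L(W\Fun(\partial\Lambda)),\qquad T=T_0+\operatorname{span}\{L(\psi W\chi_f):f\in\mathcal Q\}.
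\]
Then $\dim K(O)=|\mathcal Q|-\dim T+\dim T_0$, and $\dim T_0\le2^r$ by (M2). For fixed $\psi$, the minors which define $\dim T$ are entire functions of $\theta$. So we need only one complex $\theta$ with $\dim T\ge2^r+|\mathcal Q_0|$.

We use a graph code in the sense of \citet{SW}. Write $x(v)=(-1)^{y(v)}$ with $y\in\mathbb F_2^V$. For $\lambda\in\mathbb F_2^V$ to be chosen below, give $V$ the weight
\[
w(y)=\mathrm i^{\,|y|}\,(-1)^{\lambda\cdot y+\sum y(v)y(v')},
\]
where $\mathrm i^2=-1$ and the sum runs over the edges $vv'$ of type $a$ or $b$ in $V$. Up to a constant, this is an Ising weight with imaginary parameters. It satisfies $w(y+u)=w(y)w(u)(-1)^{y\cdot\Gamma u}$, where $u$ is extended by zero. Summing over $y$, we get for $f,f'\subset V$
\begin{equation}\label{eq:gram}
\big\langle L(w\chi_f),L(w\chi_{f'})\big\rangle=2^{|V|}\sum_u w(u)\,(-1)^{u\cdot\one_f}.
\end{equation}
Here $u$ runs over the functions supported on $V\setminus O$ with $\Gamma u=\one_{f\triangle f'}$ on $V$. For $f=f'$ these functions form a group, on which $w$ is a character with values $\pm1$. Choose $\lambda$ so that this character is trivial.

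Let $f,f'\in\mathcal Q_0\cup\{\emptyset\}$. By quietness, the sum in (\ref{eq:gram}) is empty unless $f=f'$, and in that case all its terms equal one. So the vectors $L(w\chi_f)$, $f\in\mathcal Q_0\cup\{\emptyset\}$, are orthogonal and nonzero.

Give the edges of the paths a nonzero real coupling, and set all the remaining parameters to zero. Each path acts as an invertible $2\times2$ matrix. Hence $T_0$ contains the product of $L(w)$ with any function of the $r$ ends. For $f\in\mathcal Q_0$, the vector $L(\psi W\chi_f)$ is the product of $L(w\chi_f)$ with a nonzero function of the ends. Therefore $\dim T\ge2^r+|\mathcal Q_0|$.
\end{proof}

We now conclude the proof of (a). Toss an independent biased coin for each ordered pair $(v,u)$ with $u\in B(v,R)$. Let $O_2$ be the set of $u$ for which some coin $(v,u)$ shows heads, and let $Y$ be the set of $v$ for which all the coins $(v,u)$ show heads. Both are Bernoulli sets. For a small enough probability of heads, we can write $O=O_1\cup O_2$, where $O_1$ is an independent Bernoulli set of positive density.

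Let $v\in Y\cap\Lambda\setminus\partial\Lambda$, so that $B(v,R)\subset O$. Flipping $x(v)$ does not change the conditional law of the hidden spins in (\ref{eq:K}). The part of (\ref{eq:K}) which is odd in $x(v)$ therefore reads $\sum_{f\ni v}c_f\chi_f=0$. So $K(O)$ is killed by $\pi_v(c)=(c_f)_{f\ni v}$. Apply Lemma \ref{lem:pin} to $K(O_1)\supset K(O)$, with $I=\Lambda\setminus\partial\Lambda$, and use Lemma \ref{lem:dim}. We find
\begin{equation}\label{eq:few}
\E\,\big|\{v\in\Lambda:\pi_vK(O)\ne\{0\}\}\big|=o(|\Lambda|).
\end{equation}

Fix a group element $g\ne1$ of length at most $R$. For a site $i$, let $j=ig$, and let $\nu^-$ be $\nu$ with the edge $ij$ switched off if it is present. Call $i$ bad if $i,j\in O$ and no finite window in $O$ has a certificate for this pair under $\nu^-$. Suppose that $i$ is bad and $i,j\in\Lambda$. Apply the derivation of Lemma \ref{lem:der}, for $F=O\cap\Lambda$, to (\ref{eq:rep}). Equation (\ref{eq:der}) becomes a relation (\ref{eq:K}) with $c_{ij}=1$, since $\nu$ and $\nu^-$ have the same conditional law given $X(F)$. By (\ref{eq:few}) and invariance, a given site is bad with probability zero.

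Thus, for almost every $O$ and each pair in $O$, there are a finite $F\subset O$ and a polynomial $q$ which is a certificate under $\nu^-$ with positive probability. It remains to pass from $\nu^-$ to any diffuse model on $G^-$. Write (\ref{eq:rep}) for a hull of $F$. Both $q(p)$ and $D_{ij}q(p)$ are analytic functions of $(t,\psi)$. By Lemma \ref{lem:univ} applied to $\nu^-$, the first vanishes identically. The second does not. By Lemma \ref{lem:univ} again, $q$ is almost surely a certificate for every diffuse model on $G^-$. Proposition \ref{prop:est} concludes the proof. \qed

\end{document}
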